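# Speed limits for velocity integration in multilayer neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noise-free, translation-invariant neural field whose velocity kernels are the negative derivatives of its weight kernels, every stationary bump gives a solution that integrates velocity exactly. We ask which multilayer architectures keep this solution stable when the velocity is not small. We work on a ring, with kernels that have finitely many Fourier modes. Suppose all connections share one kernel with nonnegative Fourier coefficients, scaled by an irreducible nonnegative matrix $W$ with positive diagonal. We prove that stability at rest implies stability under all bounded velocity signals, for every such kernel and all layer-dependent firing rates, if and only if $W$ satisfies detailed balance and has no negative eigenvalue. For identical layers carrying identical bumps, a finite speed limit exists exactly when $W$ has a nonreal eigenvalue, and we find its sharp lower bound. For a uniform directed loop of $N\ge3$ layers and kernels of degree at most $M$, this bound is $\tan(\pi/N)/M$. Finally, we exhibit speed limits in the Heaviside model of Poll and Kilpatrick, and show that suitably scaled velocity connections within layers remove them.

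## 1. Introduction

An animal moving in the dark can keep track of its heading and position by integrating its own velocity. Bump attractor models store the running estimate as the location of a peak of persistent activity, which asymmetric connections push around the network. Zhang [16] noticed that if these connections are proportional to the derivative of the symmetric ones, the bump moves without changing shape. The resulting solution is exact at any speed [14].

Spatial memories are held in several interacting areas. Poll and Kilpatrick [13] therefore extended this mechanism to layers coupled along a directed graph. They determined the stability of bumps at rest for pairs, stars and loops, and found that recurrent coupling reduces the effect of noise. They saw no oscillatory instability in their mutually excitatory networks. Velocity enters their analysis as a small perturbation, and in the absence of noise and heterogeneity all of their architectures integrate it equally well. We ask whether this remains true at larger velocities. *For which architectures does a bump that is stable at rest stay stable however fast it is driven?*

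The speed limits known for bump attractors have other causes. A bump that follows an external stimulus loses it above a critical speed [4, 17], and asymmetric kernels cause bifurcations of moving bumps in theta neuron networks [9]. In our setting the desired solution exists, with the same profile, for every signal, so only its stability can fail.

Two other lines of work are closer to our methods. First, symmetric coupling gives a Lyapunov function for a network at rest [5], and so does detailed balance [2]. Kuehn and Tölle [7] showed that a neural field with a positive semidefinite kernel is a gradient flow in a nonlocal metric. We use their energy, and observe that the velocity term conserves it. Second, synchronous states of identical units can be analyzed one coupling eigenvalue at a time [12]. Nonreal eigenvalues are known to destabilize Ginzburg–Landau oscillators on directed graphs [3] and second-order consensus protocols [15]. Those criteria concern identical units with constant parameters, whereas we allow unequal layers and arbitrary time dependence. Our main result is a converse to the energy argument: every weight matrix in our class to which that argument does not apply has a finite speed limit for some kernel and firing rates, even if its spectrum is real and positive.

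Section 2 defines the model and its speed limits. Section 3 classifies the weight matrices that never have one, for networks sharing a positive semidefinite kernel (Theorem 3.1). Section 4 gives the sharp safe speed when such a network has identical layers (Theorem 4.1). Section 5 treats the Heaviside network of [13], whose interlaminar and recurrent kernels differ.

## 2. Multilayer neural field with strong velocity input

We take the model of [13] without noise or heterogeneity, and do not assume the velocity is small:

$$
\partial_t u_j=-u_j+\sum_{k=1}^N\big(w_{jk}-v(t)\,w_{jk}'\big)*f_k(u_k),\qquad j=1,\dots,N. \tag{2.1}
$$

Here $x\in[-\pi,\pi]$ is periodic and $w*g=\int_{-\pi}^{\pi}w(x-y)g(y)\,dy$. The kernels are real, even trigonometric polynomials of degree at most $M$. The firing rates $f_j$ are smooth, bounded and nondecreasing, except in Section 5. A *signal* $v(t)$ is bounded and piecewise continuous. Fourier modes above $M$ decay like $e^{-t}$, so we work on the invariant space $X$ of $N$-tuples of trigonometric polynomials of degree at most $M$.

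Write $\partial=\partial_x$ and $(\mathcal Wg)_j=\sum_k w_{jk}*g_k$. In the moving frame $u(x,t)=p(x-\int_0^tv,\,t)$, Eq. (2.1) factors as

$$
\partial_tp=-(1-v(t)\partial)\big(p-\mathcal Wf(p)\big). \tag{2.2}
$$

A *bump* is an even, nonconstant solution of $U=\mathcal Wf(U)$. By Eq. (2.2), $U(x-\int_0^tv)$ solves Eq. (2.1) for every signal. Small perturbations obey

$$
\partial_t\psi=-(1-v(t)\partial)\mathcal A\psi,\qquad \mathcal A\psi=\psi-\mathcal W\big(f'(U)\psi\big). \tag{2.3}
$$

Translation invariance gives $\mathcal AU'=0$, so Eq. (2.3) descends to $X/\mathbb RU'$. We call $U$ *stable at rest* if zero is an algebraically simple eigenvalue of $\mathcal A$ and all other eigenvalues have positive real part. For such a bump we define two speed limits.

- $v_*$ is the supremum of the $\bar v$ for which Eq. (2.3) *decays uniformly*. This means that $\|\psi(t)\|\le Ce^{-\gamma t}\|\psi(0)\|$ on $X/\mathbb RU'$, with the same $C,\gamma>0$ for all signals with $|v|\le\bar v$.
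- $v_c$ is the infimum of the constant speeds $v>0$ at which $-(1-v\partial)\mathcal A$ has an eigenvalue with positive real part. We call the bump *unstable* at such a speed, and set $v_c=\infty$ if there is none.

Clearly $v_*\le v_c$. Both notions carry over to the nonlinear equation, as shown in Appendix A.

**Lemma 2.1.** *Let $\bar v<v_*$. There are $C,\gamma>0$ with the following property. If $|v|\le\bar v$ and $u(0)\in X$ is close enough to $U$, then for some $\Delta_\infty$ with $|\Delta_\infty|\le C\|u(0)-U\|$,*

$$
\Big\|u(t)-U\Big(\cdot-\int_0^tv-\Delta_\infty\Big)\Big\|\le Ce^{-\gamma t}\|u(0)-U\|.
$$

*At an unstable constant speed, the traveling bump is orbitally unstable.*

We will use the following reduction several times. A subspace invariant under both $\mathcal A$ and $\partial$ puts Eq. (2.3) in block triangular form, with bounded off-diagonal blocks. By variation of constants, uniform decay then follows from uniform decay of each diagonal block modulo the kernel of its part of $\mathcal A$. Exactly one block has such a kernel, because zero is simple. For example, $\mathcal A$ is the identity on $X/\operatorname{ran}\mathcal W$, where solutions decay like $e^{-t}$. We may therefore restrict to any translation-invariant subspace containing $\operatorname{ran}\mathcal W$.

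Instability will come from the next observation.

**Lemma 2.2.** *If $\partial\mathcal A$ has an eigenvalue off the imaginary axis, the bump is unstable at all sufficiently large constant speeds.*

*Proof.* The reflection $x\mapsto-x$ commutes with $\mathcal A$ and anticommutes with $\partial$. The spectrum of $\partial\mathcal A$ is thus symmetric about zero, so it meets the open right half-plane. Now note that $-v^{-1}(1-v\partial)\mathcal A\to\partial\mathcal A$ as $v\to\infty$. ∎

## 3. Architectures without a speed limit

We first consider networks with a shared kernel, $w_{jk}=W_{jk}w$. This is the form of coupling in the two-layer double-ring network of [13, Appendix B].

**Theorem 3.1.** *Let $W$ be an irreducible nonnegative matrix with positive diagonal. The following are equivalent.*

*(a) $W$ has no negative eigenvalue and satisfies detailed balance, meaning that $\alpha_jW_{jk}=\alpha_kW_{kj}$ for some $\alpha_1,\dots,\alpha_N>0$.*

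*(b) For every kernel $w$ with nonnegative Fourier coefficients and all firing rates $f_j$, every bump that is stable at rest has $v_*=\infty$.*

*(c) For every kernel $w=\cos x+\omega\cos2x$ with $0<\omega<1$, and all logistic rates $f_j(u)=1/(1+e^{-\eta_j(u-\theta_j)})$ with $\eta_j>0$, every bump that is stable at rest has $v_c=\infty$.*

*If (a) fails and the right Perron eigenvector of $W$ has pairwise distinct entries, then (c) also fails with the logistic rates replaced by a single strictly increasing rate $f$, common to all layers.*

Condition (a) says that $(\alpha_jW_{jk})$ is symmetric and positive semidefinite. Since $v_*\le v_c$, (b) implies (c). We prove that (a) implies (b) in Section 3.1, and construct the counterexamples in Sections 3.2 and 3.3.

### 3.1. Stability under detailed balance

This direction does not need a shared kernel.

**Proposition 3.2.** *Suppose $\mathcal W$ is self-adjoint and positive semidefinite for $\langle\phi,\psi\rangle_\alpha=\sum_j\alpha_j\int\phi_j\psi_j\,dx$, with all $\alpha_j>0$. Then every bump that is stable at rest has $v_*=\infty$. If the $f_j$ are also real analytic, then for every signal, every solution of Eq. (2.2) starting in $\operatorname{ran}\mathcal W$ converges to a stationary solution.*

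*Proof.* Following [7], give $\operatorname{ran}\mathcal W$ the inner product $(\phi,\psi)=\langle\phi,\mathcal W^{-1}\psi\rangle_\alpha$, and set

$$
V(p)=\tfrac12(p,p)-\sum_j\alpha_j\int_{-\pi}^{\pi}\int_0^{p_j(x)}f_j(s)\,ds\,dx .
$$

Then $\nabla V=p-\mathcal Wf(p)$, and $\mathcal A$ is the Hessian of $V$ at $U$. Because $\partial$ commutes with $\mathcal W$, it is skew-adjoint in this inner product. Hence, for every signal, Eqs. (2.2) and (2.3) give

$$
\frac{d}{dt}V(p)=-\|\nabla V(p)\|^2,\qquad \frac{d}{dt}(\psi,\mathcal A\psi)=-2\|\mathcal A\psi\|^2. \tag{3.1}
$$

If $U$ is stable at rest, the self-adjoint operator $\mathcal A$ is nonnegative with kernel $\mathbb RU'$. The second derivative in Eq. (3.1) is then at most $-2\lambda_1(\psi,\mathcal A\psi)$, where $\lambda_1$ is the least positive eigenvalue. This is uniform decay.

For the last claim we use the standard Łojasiewicz argument [1]. Since $f$ is bounded, $V$ is coercive, so the orbit has a limit point $p_*$. Near $p_*$, analyticity gives $\|\nabla V\|\ge c|V-V(p_*)|^{1-\vartheta}$ for some $c>0$ and $0<\vartheta<1$. Also $\|\partial_tp\|\le(1+M\sup|v|)\|\nabla V\|$. Thus $-\frac{d}{dt}(V-V(p_*))^{\vartheta}\ge c'\|\partial_tp\|$ near $p_*$, unless the solution is already stationary. Once the orbit is close enough to $p_*$, it stays near $p_*$ and has finite length, so it converges. ∎

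Under (a), a shared kernel with nonnegative Fourier coefficients meets the hypothesis of the proposition. This proves (b).

### 3.2. Construction of bump solutions

Let $w=\cos x+\omega\cos2x$, and let $Wr=\rho r$ with $r>0$. The rescaling $u_j=r_j\tilde u_j$ gives an equivalent network with kernel $w/\pi$ and with weights and rates

$$
P_{jk}=\frac{W_{jk}r_k}{\rho\,r_j},\qquad \tilde f_j(u)=\frac{\pi\rho}{r_j}f_j(r_ju).
$$

The matrix $P$ is stochastic. For the rest of the proof, $\alpha$ is its stationary distribution and $\langle y,z\rangle_\alpha=\sum_j\alpha_jy_jz_j$. If $P$ is self-adjoint and positive semidefinite for this product, then $W$ satisfies (a) with weights $\alpha_j/r_j^2$.

Convolution with $w/\pi$ multiplies $e^{inx}$ by $\omega_n$, where $\omega_{\pm1}=1$, $\omega_{\pm2}=\omega$, and $\omega_n=0$ otherwise. We may therefore restrict to the modes $n=\pm1,\pm2$. For a bump $U$ of the rescaled network, let $E_n$ be the diagonal matrix of $n$th Fourier coefficients of the functions $\tilde f_j'(U_j)-1$. Then

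$$
(\mathcal A\psi)_n=\psi_n-\omega_nP\Big(\psi_n+\sum_{n'}E_{n-n'}\psi_{n'}\Big). \tag{3.2}
$$

**Lemma 3.3.** *Fix $0<\omega<1$ and a sufficiently small $d\in\mathbb R^N$, and put $D=\operatorname{diag}(d)$. For all small $\delta>0$ there are logistic rates $f_j$ and a bump, stable at rest, such that*

$$
E_{\pm1}=\delta D+O(\delta^2),\qquad E_{\pm3}=O(\delta),\qquad E_0,\,E_{\pm2},\,E_{\pm4}=O(\delta^2). \tag{3.3}
$$

*If the $r_j$ are distinct, the same holds with one strictly increasing rate common to all layers.*

*Proof.* When all $E_n$ vanish, the eigenvalues of $\mathcal A$ are $1-\omega_n\mu$, with $\mu$ an eigenvalue of $P$. They have positive real part, except for one simple zero on even functions and one on odd functions. The corresponding eigenvectors are $\mathbf 1\cos x$ and $\mathbf 1\sin x$. For a bump with small $E_n$, translation invariance keeps the odd eigenvalue at zero. So stability at rest depends only on the sign of the small even eigenvalue.

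*Logistic rates.* Let $S(u)=1/(1+e^{-u})$, and take $f_j(u)=S\big(b_j+su/(\pi\rho S'(b_j))\big)$, with $b$ near $0$ and $s$ near $1$. Then $\tilde f_j(u)=F_j(su)$, where

$$
F_j(u)=F_j(0)+u+d_ju^2-e_ju^3+O(u^4),\qquad d_j=\frac{r_jS''(b_j)}{2\pi\rho\,S'(b_j)^2}.
$$

Since $S''(0)=0$ and $S'''(0)<0$, every small $d$ arises from a small $b$, and $e_j>0$ at $b=0$.

Consider the equation with $v=0$ on the span of $\cos x$ and $\cos2x$. The zero solution has the simple eigenvalue $s-1$, with eigenvector $\mathbf 1\cos x$, and its other eigenvalues are stable. The symmetry $x\mapsto x+\pi$ reverses this eigenvector. The center manifold equation [8] for its amplitude $A$ is therefore

$$
\dot A=(s-1)A-\Gamma A^3+O\big(|s-1||A|^3+|A|^5\big).
$$

The coefficient $\Gamma$ is continuous in $b$. At $b=0$ there are no quadratic terms, and $\Gamma=\frac34\sum_j\alpha_je_j>0$. So the pitchfork is supercritical for small $b$. It gives bumps $U_j=\delta\cos x+O(\delta^2)$ at $s=1+O(\delta^2)$, for which the small even eigenvalue of $\mathcal A$ is $2\Gamma\delta^2+O(\delta^4)>0$. Finally, $\tilde f_j'(U_j)=1+2\delta d_j\cos x+O(\delta^2)$, which gives Eq. (3.3).

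*A common rate.* Suppose the $r_j$ are distinct. We claim that the functionals

$$
g\mapsto\int_0^\pi g(r_j\cos x)\cos nx\,dx,\qquad 1\le j\le N,\quad 0\le n\le4,
$$

are linearly independent on polynomials $g$. A linear combination of them is integration against $\sum_jq_j(u)(r_j^2-u^2)^{-1/2}1_{|u|<r_j}$, with polynomials $q_j$. If it annihilates all polynomials, this density vanishes almost everywhere. Near the largest $r_j$ only one term is present, so that $q_j$ is zero. The claim follows by induction.

We can therefore fix polynomials $g_1,g_2$ such that, with $g=1+\sigma g_1+\delta g_2$, each $g(r_j\cos x)$ has the same Fourier coefficients of order at most four as

$$
m_j(x)=1-\sigma(1+2\cos2x)+2\delta d_j(\cos x+\cos3x).
$$

For small $\sigma$ and $\delta$, choose a smooth, bounded, strictly increasing $f$ with $\pi\rho f'=g$ on $[-\max r_j,\max r_j]$. Then $\tilde f_j'(\cos x)=g(r_j\cos x)$. Since

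$$
m_j(x)\sin x=\sin x-\sigma\sin3x+\delta d_j\sin4x,
$$

the function $\tilde f_j(\cos x)$ agrees with $\cos x$ in modes one and two. Hence $U_j=\cos x$ is a bump. The coefficient of $\cos x$ in $(m_j-1)\cos x$ is $-2\sigma$. First-order perturbation theory then shows that the small even eigenvalue is $2\sigma+O(\sigma^2+\delta^2)$. Taking $\sigma=L\delta^2$, with $L$ large and fixed, makes it positive and gives Eq. (3.3). ∎

### 3.3. Linear instability by resonance

Assume now that (a) fails. If $P$ has a nonreal eigenvalue $\mu$, apply Lemma 3.3 with $d=0$ and any $\omega$. As $\delta\to0$, an eigenvalue of $\partial\mathcal A$ tends to $i(1-\mu)$, and Lemma 2.2 applies.

It remains to treat a matrix $P$ with real spectrum. At $\delta=0$ the spectrum of $\partial\mathcal A$ is then imaginary. We will tune $\omega$ so that two of its frequencies coincide, and choose $d$ so that they split off the axis. This imitates a Krein collision in a Hamiltonian system [11]. The next lemma shows that any failure of (a) supplies a suitable $d$.

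**Lemma 3.4.** *Suppose $P$ has real spectrum and (a) fails. Then $G(z)=(z-P)^{-1}P$ has a pole $\mu\in(-1,1)$ whose leading Laurent coefficient $C_\mu$ satisfies $\langle d,C_\mu d\rangle_\alpha<0$ for some $d\in\mathbb R^N$.*

*Proof.* Let $\Pi_\mu$ be the spectral projection of $P$ at $\mu$. At a pole of order $q$ we have $C_\mu=(P-\mu)^{q-1}P\Pi_\mu\neq0$. Suppose every $C_\mu$ has a nonnegative quadratic form.

If $q\ge2$ or $\mu=0$, then $C_\mu$ is nilpotent. Its symmetric part is positive semidefinite with zero trace, and so vanishes. But a skew-adjoint nilpotent matrix is zero, a contradiction. Hence all poles are simple and nonzero, and $C_\mu=\mu\Pi_\mu$.

Testing the form on $y\in\operatorname{ran}\Pi_\mu$ gives $\mu>0$. Testing it on $y+tz$, with $z\in\ker\Pi_\mu$ and $t\in\mathbb R$ arbitrary, gives $\langle z,y\rangle_\alpha=0$. So $\Pi_\mu$ is an orthogonal projection. An eigenvalue that is not a pole has $P\Pi_\mu=0$. Thus $P$ is the sum of $\mu\Pi_\mu$ over the poles, which is self-adjoint and positive semidefinite. This contradicts the failure of (a).

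Some pole $\mu$ therefore has the required property. It is not $1$, because $C_1=\mathbf 1\alpha^T$ has a nonnegative form. It exceeds $-1$, because $P$ has positive diagonal. ∎

Take $\mu$ and $d$ from Lemma 3.4, and let $q$ be the order of the pole. Set $\omega=(1+\mu)/2\in(0,1)$. Shrink $d$ by a scalar factor so that Lemma 3.3 applies, and put $\kappa=\langle d,C_\mu d\rangle_\alpha<0$.

By Eq. (3.2), the equation $\partial\mathcal A\psi=i\Omega\psi$ is equivalent to

$$
\psi_n=G(z_n)\sum_{n'}E_{n-n'}\psi_{n'},\qquad z_n=\frac{1-\Omega/n}{\omega_n}, \tag{3.4}
$$

provided no $z_n$ is an eigenvalue of $P$. Put $\varepsilon=\delta^{2/(q+1)}$ and $\Omega=1-\mu-\varepsilon\xi$, with $\xi$ in a compact subset of $\mathbb C\setminus\{0\}$. Then

$$
z_1=\mu+\varepsilon\xi,\qquad z_2=1+\frac{\varepsilon\xi}{1+\mu},\qquad z_{-1}\to2-\mu>1,\qquad z_{-2}\to\frac{3-\mu}{1+\mu}>1 .
$$

So the proviso holds for small $\delta$. Uniformly in $\xi$, the matrices $G(z_{-1})$ and $G(z_{-2})$ stay bounded, while

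$$
\varepsilon^qG(z_1)\to\xi^{-q}C_\mu,\qquad \varepsilon G(z_2)\to(1+\mu)\xi^{-1}\mathbf 1\alpha^T .
$$

Write $\psi_{\pm1}=\delta\varepsilon^{-q}\phi_{\pm1}$ and $\psi_{\pm2}=\phi_{\pm2}$. Equation (3.4) becomes $\phi=\mathcal K\phi$, with blocks

$$
\mathcal K_{nn'}=\begin{cases}
\varepsilon^qG(z_n)E_{n-n'}/\delta, & |n|=1,\ |n'|=2,\\
\varepsilon\,G(z_n)E_{n-n'}/\delta, & |n|=2,\ |n'|=1,\\
G(z_n)E_{n-n'}, & |n|=|n'|.
\end{cases}
$$

By Eq. (3.3), all blocks are bounded, and those of the third kind are $O(\delta^2\varepsilon^{-q})=O(\varepsilon)$. The rows $n=-1,-2$ tend to zero, and

$$
\mathcal K_{12}\to\xi^{-q}C_\mu D,\qquad \mathcal K_{21}\to(1+\mu)\xi^{-1}\mathbf 1\alpha^TD .
$$

The last matrix has rank one, and $\alpha^TDC_\mu D\mathbf 1=\kappa$. Therefore

$$
\det(I-\mathcal K)\to1-(1+\mu)\,\kappa\,\xi^{-(q+1)},
$$

locally uniformly in $\xi\ne0$. Since $\kappa<0$, the limit has a zero of argument $\pi/(q+1)$. By Hurwitz's theorem, $\det(I-\mathcal K)$ has a nonreal zero for all small $\delta$. The corresponding $\Omega$ is nonreal, so Lemma 2.2 applies. This argument used only Eq. (3.3), so it covers both constructions in Lemma 3.3. Theorem 3.1 is proved. ∎

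### 3.4. Specific multilayer architectures

*Two-layer recurrent network.* Let $W_{11}=W_{22}=1$ and $W_{12},W_{21}>0$. Detailed balance always holds, so (a) is equivalent to $W_{12}W_{21}\le1$. Asymmetry alone does no harm, but strong coupling can, even when it is symmetric.

*Weakly coupled networks.* Suppose $W_{jj}=1$ and $\sum_{k\ne j}W_{jk}<1$. Gershgorin's theorem excludes negative eigenvalues, so (a) reduces to detailed balance. This requires the product of the weights around each cycle to be the same in both directions. A strongly connected graph satisfies it for all weights exactly when it has no directed cycle through three or more layers.

*Feedforward and exploding star networks.* Suppose $w_{jk}=0$ for $k>j$ and each $w_{jj}$ has nonnegative Fourier coefficients. The other kernels are arbitrary. Equation (2.3) is then triangular, with diagonal blocks $\psi\mapsto\psi-w_{jj}*(f_j'(U_j)\psi)$. The second identity in Eq. (3.1) applies to each block on the range of $w_{jj}*$. So every bump that is stable at rest has $v_*=\infty$.

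## 4. Networks of identical layers

Now let $W$ be irreducible and nonnegative with equal row sums. Absorbing the row sum into $w$, we write $w_{jk}=P_{jk}w$ with $P$ stochastic. Let all layers have the same rate $f$ and the same bump profile, again denoted $U$. The resonance of Section 3.3 is then unavailable, since a constant $d$ has $C_\mu d=0$. Define

$$
\nu(P)=\min\Big\{\frac{1-\operatorname{Re}\mu}{|\operatorname{Im}\mu|}:\ \mu\text{ a nonreal eigenvalue of }P\Big\},
$$

with $\nu(P)=\infty$ if the spectrum is real.

**Theorem 4.1.** *In this setting, let $w$ have degree at most $M$ and nonnegative Fourier coefficients, and let the bump be stable at rest.*

*(i) $v_*\ge\nu(P)/M$. In particular, there is no speed limit if $P$ has real spectrum.*

*(ii) If $P$ has a nonreal eigenvalue, the bump is unstable at all sufficiently large constant speeds.*

*(iii) For each $P$ and $M$, the infimum of $v_c$ over all such kernels, rates and bumps is $\nu(P)/M$.*

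*Proof.* Let $Y$ be the complexified range of $w*$, with the inner product of Section 3.1 for a single layer. On $Y$, the operator $\partial$ is skew-adjoint with norm at most $M$, and $T\psi=w*(f'(U)\psi)$ is self-adjoint and nonnegative. Triangularizing $P$ reduces Eq. (2.3) to the blocks $\mathcal A_\mu=I-\mu T$, one for each eigenvalue $\mu$. Stability at rest gives $0\le T\le I$.

(i) The block $\mu=1$ is covered by Eq. (3.1). For $\mu\ne1$, let $\chi=|\arg(1-\mu)|<\pi/2$. The operator $\mathcal A_\mu$ is normal, and its eigenvalues lie on the segment from $1$ to $1-\mu$. Hence $\mathcal A_\mu=QB$, where $B$ is positive definite and $Q$ is unitary with eigenvalue arguments in $[-\chi,\chi]$.

Put $y=B\psi$ and $c=\operatorname{Re}(y,Qy)/\|y\|^2\ge\cos\chi$. Then $\|Qy-cy\|^2=(1-c^2)\|y\|^2\le\sin^2\!\chi\,\|y\|^2$. Since $\operatorname{Re}(y,\partial y)=0$,

$$
\tfrac12\frac{d}{dt}(\psi,B\psi)=-c\|y\|^2+v\operatorname{Re}\big(y,\partial(Qy-cy)\big)\le-\big(\cos\chi-M|v|\sin\chi\big)\|y\|^2 .
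$$

This gives uniform decay whenever $M\bar v<\cot\chi=(1-\operatorname{Re}\mu)/|\operatorname{Im}\mu|$.

(ii) Let $\mu$ be nonreal. Let $Y_0\subset Y$ consist of the functions of mean zero, and let $T_0\ge0$ be the compression of $T$ to $Y_0$. It is nonzero, because $T_0U'=U'$. On $Y_0$, the operator $J=-i\partial$ is self-adjoint and invertible, and $\partial\mathcal A_\mu=iJ(I-\mu T_0)$.

Let $Y_1$ be the largest $J$-invariant subspace of $\ker T_0$. Its orthogonal complement in $Y_0$ is nonzero and invariant under $J$ and $T_0$. It therefore contains an eigenvector $\psi$ of $J(I-\mu T_0)$, with eigenvalue $\Omega$ say. Then

$$
\|\psi\|^2-\mu\,(\psi,T_0\psi)=\Omega\,(\psi,J^{-1}\psi).
$$

If $\Omega$ were real, taking imaginary parts would give $T_0\psi=0$. Then $J\psi=\Omega\psi$, so $\psi\in Y_1$, which is impossible. Hence $\Omega$ is nonreal, and Lemma 2.2 applies.

(iii) By (i), it suffices to produce instability at a given $v>\nu(P)/M$. Take $w=(\cos x+\omega\cos Mx)/\pi$ with $0<\omega<1$. If $M=1$, take $w=(\cos x)/\pi$ and read $\omega=1$ below. Fix an odd $l>M$, and define $f$ on $[-1,1]$ by

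$$
f(\cos x)=\cos x-\frac{\sigma}{l}\cos lx .
$$

For small $\sigma>0$ this polynomial has positive derivative there and extends to an admissible rate, and $U=\cos x$ is a bump. We have $f'(U)=1-\sigma\sin lx/\sin x$. The eigenvalues of $T$ near $1$ are the translation eigenvalue $1$ and an even eigenvalue $1-2\sigma+O(\sigma^2)$. Any others are near $\omega$. So the bump is stable at rest.

As $\sigma\to0$, the operator $-(1-v\partial)\mathcal A_\mu$ has eigenvalues tending to $-(1\pm iMv)(1-\omega\mu)$. One of these has positive real part if $Mv\,\omega|\operatorname{Im}\mu|>1-\omega\operatorname{Re}\mu$. Choose $\mu$ attaining $\nu(P)$, then $\omega$ close to $1$, and then $\sigma$ small. ∎

*Networks with short cycles.* Kellogg and Stephens [6] proved the following for a stochastic matrix whose longest simple directed cycle has length $m$. If $m\le2$, its spectrum is real. If $m\ge3$, every eigenvalue satisfies $\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/m)\le1$. In the latter case Theorem 4.1 gives

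$$
v_*\ge\frac1M\tan\frac{\pi}{m},
$$

whatever the weights and the number of layers.

*Directed loop of $N\ge3$ layers.* Let $P_{jj}=1-\beta$ and $P_{j,j-1}=\beta$ cyclically, with $0<\beta<1$. Then $1-\mu=\beta(1-e^{2\pi in/N})$, so $\nu(P)=\tan(\pi/N)$. The preceding bound is therefore sharp, at every coupling strength.

## 5. Results for a Heaviside firing rate

The main example of [13] has

$$
f(u)=H(u-\theta),\qquad w_{jj}=\cos x,\qquad w_{jk}=\bar w_{jk}(1+\cos x)\quad(j\ne k), \tag{5.1}
$$

with $\bar w_{jk}\ge0$. Near a bump that crosses threshold transversally at $\pm a_j$, the crossing points depend smoothly on the state in $X$. Section 2 and the feedforward result of Section 3.4 thus apply, with $f'(U_j)=[\delta(x-a_j)+\delta(x+a_j)]/|U_j'(a_j)|$. Theorems 3.1 and 4.1 do not apply, because only the interlaminar kernels have a constant term.

### 5.1. Linear stability of moving bumps

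Let $K=(\bar w_{jk})$ be irreducible, with zero diagonal and all row sums equal to $\bar w>0$. Put $\beta=\bar w/(1+\bar w)$. For $0<a<\pi$ and $\theta=(1+\bar w)\sin2a+2\bar wa$, there is a bump with profile $U=2\bar wa+2(1+\bar w)\sin a\cos x$ in every layer. For each eigenvalue $k$ of $K$, define

$$
\mu=\frac{1+k}{1+\bar w},\qquad \ell=1-\mu,\qquad h=\mu\cot^2a,\qquad g=\frac{k}{(1+\bar w)\sin^2a},\qquad b=1-g-h .
$$

The corresponding block of Eq. (2.3) has kernel $k+(1+k)\cos x$. Write $\psi=\psi_0+\psi_c\cos x+\psi_s\sin x$, and let $R=(1-h)\psi_c-\mu\psi_0\cos a/\sin^2a$. Evaluating $\psi$ at $\pm a$ gives

$$
\dot\psi_0=-(1-g)\psi_0+g\psi_c\cos a,\qquad \dot\psi_c=-R+v\ell\psi_s,\qquad \dot\psi_s=-\ell\psi_s-vR .
$$

At constant speed, the characteristic equation is

$$
(\lambda+1)(\lambda+b)(\lambda+\ell)+v^2\ell\,\big[(1-h)\lambda+b\big]=0. \tag{5.2}
$$

At $v=0$ the roots are $-1$, $-b$ and $-\ell$. We have $\operatorname{Re}\ell>0$ except at the simple eigenvalue $k=\bar w$, where $\ell=0$ and the roots do not depend on $v$. This eigenvalue also minimizes $\operatorname{Re}b$, with value $-(\cos2a+\beta)/\sin^2a$. So the bump is stable at rest exactly when $\cos2a<-\beta$.

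**Theorem 5.1.** *For these bumps, suppose $\cos2a<-\beta$.*

*(i) If $K$ has a nonreal eigenvalue, the bump is unstable at all sufficiently large constant speeds.*

*(ii) If $a=\pi/2$, then*

$$
v_c^2=\min_{k\notin\mathbb R}\ \frac{\operatorname{Re}\ell\;|1+\ell|^2}{(\operatorname{Im}\ell)^2},
$$

*where an empty minimum is infinite.*

*(iii) A real eigenvalue $k\ne\bar w$ causes instability at the constant speed $v$ exactly when*

$$
v^2\ell\,\big[b-(1-h)(1+b+\ell)\big]>(1+b)(1+\ell)(b+\ell).
$$

*Proof.* (i) As $v\to\infty$, two roots of Eq. (5.2) satisfy $\lambda/v\to\pm\sqrt{-\ell(1-h)}$. Since $\cot^2a<1$ and $|\mu|\le1$, both $\ell$ and $1-h$ have positive real part. Also $\operatorname{Im}(1-h)=\cot^2a\,\operatorname{Im}\ell$, and $\operatorname{Im}\ell\ne0$. Their product is thus nonreal, so one of the two limits has positive real part.

(ii) Here $h=0$, and Eq. (5.2) becomes $(\lambda+b)\,[\lambda^2+(1+\ell)\lambda+(1+v^2)\ell]=0$. A real $\ell>0$ gives stable roots at every speed. For nonreal $\ell$, the imaginary part of the quadratic shows that a root $i\Omega$ must have $\Omega=-(1+v^2)\operatorname{Im}\ell/(1+\operatorname{Re}\ell)$. The real part then gives $v^2=\operatorname{Re}\ell\,|1+\ell|^2/(\operatorname{Im}\ell)^2$. This is the only speed at which a root meets the imaginary axis. The block is stable at rest and unstable at large speeds, so this speed is its threshold.

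(iii) Write Eq. (5.2) as $\lambda^3+c_2\lambda^2+c_1\lambda+c_0=0$. The coefficients are real, and $c_0,c_2>0$. By the Routh–Hurwitz criterion, there is a root with positive real part exactly when $c_2c_1<c_0$. This is the stated inequality. ∎

For $k\ne\bar w$, the constant term $b\ell(1+v^2)$ of Eq. (5.2) never vanishes. Each of these instabilities therefore sets in at a nonzero frequency. Excitatory interlaminar coupling does produce oscillatory instabilities once the bump is moving.

*Directed loop of $N\ge3$ layers.* With equal weights $\bar w$, every one of these stable bumps has a finite speed limit, by (i). For $a=\pi/2$, which corresponds to $\theta=\pi\bar w$, part (ii) gives

$$
v_c^2=\frac{1+2\beta(1+\beta)\big(1-\cos(2\pi/N)\big)}{\beta\big(1+\cos(2\pi/N)\big)} .
$$

For $\bar w=0.3$, the limit is about $4.01$ radians per synaptic time constant when $N=3$. It decreases to $(2\beta)^{-1/2}\approx1.47$ as $N\to\infty$.

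*Two-layer symmetric network.* Take $\bar w=1/99$ and $\cot^2a=0.95$, so that $\cos2a=-1/39<-\beta=-0.01$. The eigenvalue $k=-\bar w$ gives $\ell=0.02$, $h=0.931$ and $b=0.0885$, and (iii) yields $v_c\approx22.4$. Even a weakly and symmetrically coupled pair can thus have a speed limit. This does not contradict Proposition 3.2, since $\mathcal W$ acts on constants by the indefinite matrix $2\pi K$.

### 5.2. Velocity connectivity confined to layers

These limits disappear if the velocity signal modulates only the connections within each layer, with the right gain.

**Proposition 5.2.** *Consider Eq. (5.1) with arbitrary weights $\bar w_{jk}\ge0$. Let $U$ be a bump that is stable at rest and is superthreshold in layer $j$ exactly on $(-a_j,a_j)$, with $0<a_j<\pi$. Replace the velocity kernels $-w_{jk}'$ by zero for $j\ne k$, and by $\kappa_j\sin x$ for $j=k$, where*

$$
\kappa_j=1+\sum_{k\ne j}\bar w_{jk}\frac{\sin a_k}{\sin a_j}.
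$$

*Then $U(x-\int_0^tv)$ is still an exact solution, and the stability estimate of Lemma 2.1 holds for every finite $\bar v$.*

*Proof.* Let $(\mathcal Vg)_j=\kappa_j\cos*\,g_j$. In the moving frame,

$$
\partial_tp=-\big(p-\mathcal Wf(p)\big)+v\,\partial\big(p-\mathcal Vf(p)\big).
$$

Each $U_j$ is a constant plus $2\kappa_j\sin a_j\cos x$. Hence $U-\mathcal Vf(U)$ is constant in $x$, and $U$ is stationary. The linearization is $\partial_t\psi=-\mathcal A\psi+v\,\partial\mathcal B\psi$, where $\mathcal B\psi=\psi-\mathcal V(f'(U)\psi)$.

The operator $\mathcal B$ preserves parity, acts on each layer separately, and annihilates $U'$. Every odd perturbation of layer $j$ is a multiple of $U_j'$, so $\mathcal B$ annihilates all odd perturbations. The even and odd parts of $\psi$ thus obey

$$
\partial_t\psi_e=-\mathcal A\psi_e,\qquad \partial_t\psi_o=-\mathcal A\psi_o+v\,\partial\mathcal B\psi_e .
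$$

This system is triangular, and its diagonal blocks are those of the network at rest. It decays uniformly, and the argument of Appendix A applies unchanged. ∎

## 6. Discussion

Architectures that integrate slow signals equally well can differ completely at high speed. Among irreducible networks sharing a positive semidefinite kernel, only detailed balance together with a nonnegative spectrum protects every stable bump. For identical layers with identical bumps, a real spectrum is enough, and otherwise the longest directed cycle gives a safe speed. The directed loops that reduce diffusion in [13] therefore have a cost that is invisible at small velocities. In the cosine network, this cost can be avoided by confining the velocity connections to individual layers.

Several questions remain. The counterexamples of Section 3 are perturbative, and we have shown them to be unstable only at large speeds. We have not classified kernels with negative Fourier coefficients, nor included noise or heterogeneity. In Section 5 we computed $v_c$, and a time-varying signal might destabilize the bump at a lower speed. Nor have we determined what the network does beyond its limit. It would be useful to know whether the layers then still move at the correct mean velocity, and how the answer changes with the interlaminar delays considered in [10].

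## Appendix A. From linear to nonlinear stability

We prove Lemma 2.1. Near the translates of $U$, the implicit function theorem lets us write $p(x,t)=(U+\Phi)(x-\Delta(t),t)$, with $\Phi$ orthogonal to $U'$ in $L^2$. Translation invariance of Eq. (2.2) gives

$$
\partial_t\Phi-\dot\Delta\,(U'+\Phi')=-(1-v\partial)\mathcal A\Phi+O(\|\Phi\|^2),
$$

uniformly for $|v|\le\bar v$. Taking the inner product with $U'$ shows that $\dot\Delta=O(\|\Phi\|)$. With $\Pi$ the orthogonal projection onto the complement of $U'$, we obtain a closed equation,

$$
\partial_t\Phi=-\Pi(1-v\partial)\mathcal A\Phi+O(\|\Phi\|^2). \tag{A.1}
$$

Its linear part is Eq. (2.3) on $X/\mathbb RU'$. The class of signals is invariant under time shifts, so for $\bar v<v_*$ the linear propagator from time $s$ to time $t$ has norm at most $Ce^{-\gamma(t-s)}$. For small initial data, variation of constants and Gronwall's inequality give $\|\Phi(t)\|\le Ce^{-\gamma t/2}\|\Phi(0)\|$. Integrating $\dot\Delta=O(\|\Phi\|)$ then gives $\Delta_\infty$ and the stated estimates, after renaming constants.

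For constant $v$, Eq. (A.1) is autonomous. An eigenvalue of Eq. (2.3) with positive real part is also an eigenvalue of its linear part. The principle of linearized instability then shows that $\Phi=0$ is unstable. ∎
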